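# Hausdorff and box dimensions of weakly dependent self-similar random fields with stationary increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual proofs that the Hausdorff and box dimensions of a random surface agree require bounds on the distribution of its increments. We replace such bounds by weak dependence. Let $X:\mathbb R^N\to\mathbb R^d$ be continuous and self-similar with index $0<\beta<1$, with stationary increments. With no further assumption, the natural measures on its range, graph and typical level sets have exact dimensions $\gamma$, $N+(1-\beta)\gamma$ and $N-\beta\gamma$, for a single random variable $\gamma$.

The main result concerns nondegenerate fields that are weakly dependent, for instance because the increments on distant unit balls have finite mutual information. For these fields $\gamma$ takes its Gaussian value $\min(d,N/\beta)$, and local times exist when $\beta d<N$. For nondegenerate real fields, $\gamma=1$ even if weak dependence holds only up to $C^1$ terms. In both cases the Hausdorff and box dimensions of the graph coincide when the local supremum has a finite $d$th moment. The value of $\gamma$ can drop if self-similarity holds only for powers of two. For nondegenerate real fields with integrable local supremum, we also construct two strongly consistent estimators from one noisy path, whose limits bracket the Hausdorff dimension.

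**AMS subject classifications:** Primary 60G18, 60G60; secondary 28A80, 62M40.

**Keywords and phrases:** Box dimension, Hausdorff dimension, Local time, Self-similar field, Wavelet shrinkage, Weak dependence.

## 1. INTRODUCTION

### 1.1 General aspect

The roughness of a surface over $\mathbb R^N$ is reported through its scaling index $\beta$, its box dimension or its Hausdorff dimension. For a fractional Brownian surface both dimensions equal $N+1-\beta$ [1], and most statistical procedures rely on this identity [7]. Taheriyoun and Wang [23] proposed estimating the box dimension directly from a noisy path by wavelet shrinkage. They argued that this is a different problem from estimating the index or the Hausdorff dimension. This raises the question of when the three quantities really differ, a question related to the one studied by Hall and Roy [8].

We address it for self-similar fields with stationary increments. Upper bounds on dimensions follow from moment conditions, and the difficulty lies in the lower bounds. The general results known to us use the energy method. They assume a bound such as
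$$P(|X(t)|\le\epsilon)\le C\epsilon^d,\qquad |t|=1,\tag{1}$$
or a related density condition; see Kôno [14], Xiao and Lin [24], Shieh and Xiao [22], Zähle [25], and Kern and Sönmez [13]. Berman's criterion for local times [2] is of the same kind. Such conditions can be hard to verify: for Hermite processes of arbitrary order, smoothness of the densities is very recent [19]. They can also be false in simple models.

Our results assume no such bound. Theorem 3.1 shows that one exponent $\gamma$ governs the natural measures on the range, graph and level sets of every continuous field in the class. Theorem 3.2, the main result, shows that nondegeneracy and weak dependence force $\gamma$ to take its Gaussian value. The reason is that a surface with $\gamma<1$ concentrates its heights on a singular measure shared by distant regions. Invariance under a continuum of scales makes it impossible for independent regions to produce overlapping singular measures, even after a vertical shift. Distant regions must therefore share an infinite amount of information.

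Theorem 3.1 is a formula of Ledrappier–Young type [15]. Its proof adapts arguments of Feng and Hu [5], Furstenberg [6] and Hochman [9]. The idea that scaling obstructs the overlap of measures appears in [10], in a different setting. The extension of Theorem 3.2 to $C^1$ terms uses Hochman's inverse theorem for entropy and his method of averaging over scales [11]. To our knowledge, Theorems 3.2 and 3.3 are new.

### 1.2 Practical problem

The images analysed in [23] are formed by superposed particles. A simple scale-invariant model for such an image is a Poisson sum of smooth pulses of all sizes. When the pulses are sparse, (1) fails, even if $\epsilon^d$ is replaced by a small power of $\epsilon$. We show that both dimensions still equal $N+1-\beta$.

An experimenter may also be unwilling to assume weak dependence. For that case we pair the box count with an entropy statistic computed from the same denoised image. The limits of the two statistics enclose the Hausdorff dimension.

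Section 2 fixes the notation and the dependence conditions. Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. The proofs of the theorems are in the appendices.

## 2. PRELIMINARIES

Fix $0<\beta<1$. Let $\Omega$ be the space of continuous $x:\mathbb R^N\to\mathbb R^d$ with $x(0)=0$, under locally uniform convergence. Put
$$\theta_tx=x(t+\cdot)-x(t),\qquad S_cx=c^{-\beta}x(c\,\cdot),\qquad S=S_{1/2}.$$
A random element $X$ of $\Omega$ is *$\beta$-sssi* if its law is invariant under all $\theta_t$ and all $S_c$, $c>0$. It is *nondegenerate* if $P(\ell\circ X\equiv0)=0$ for each nonzero linear form $\ell$.

Logarithms are to base 2, and $|A|$ is Lebesgue measure. A dyadic cube of generation $j$ has side $2^{-j}$. We write $G_X(A)$ for the graph over $A$, and $\operatorname{osc}(X;A)$ for the diameter of $X(A)$.

For a bounded Borel set $A$, the *occupation measure* is $\nu_A(E)=|A\cap X^{-1}(E)|$. Its singular part with respect to Lebesgue measure is $\nu_A^s$. The path has *local times* if $\nu_A^s=0$ for all $A$.

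For a fixed path, let $T$ be uniform on a cube $K$. The *graph measure* is the law of $(T,X(T))$. The *level measure* $\mu_y^K$ is the conditional law of $T$ given $X(T)=y$. A measure $\rho$ has *exact dimension* $a$ if $\log\rho(B(z,r))/\log r\to a$ as $r\to0$, for $\rho$-a.e. $z$. Every Borel set of positive $\rho$-measure then has Hausdorff dimension at least $a$.

By Fubini's theorem, a Borel set $\mathcal A\subset\Omega$ has probability one if and only if, almost surely, $\theta_tX\in\mathcal A$ for a.e. $t$. We call this *transfer*.

**Lemma 2.1.** *If $F$ is an a.s. finite Borel function on $\Omega$ and $F\circ S-F$ is bounded below, then $F\circ S^n/n\to0$ a.s.*

*Proof.* By Birkhoff's theorem, $(F\circ S^n-F)/n$ converges a.s. in $(-\infty,\infty]$. It converges to zero in probability, since $S$ preserves the law. ∎

The next lemma is a variant of an observation of O'Brien and Vervaat [21].

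**Lemma 2.2.** *If $X$ is nondegenerate and $\ell\ne0$, then a.s. every level set of $\ell\circ X$ is Lebesgue null.*

*Proof.* Let $u_r$ be the proportion of $B(0,r)$ on which $\ell\circ X=0$, and let $\mathcal A=\{u_r>0\text{ for some }r\}$. The Lebesgue density theorem and transfer give $u_r\to1_{\mathcal A}$ a.s. as $r\to0$. Also $u_r\le1_{\mathcal A}$, and $Eu_r$ does not depend on $r$. Hence $u_r=1_{\mathcal A}$ a.s. for each $r$, so $\ell\circ X\equiv0$ a.s. on $\mathcal A$. Thus $P(\mathcal A)=0$, and transfer finishes the proof. ∎

For random elements $u,u'$ of Polish spaces, let $\mathfrak s(u,u')$ be the mass of the singular part of their joint law with respect to the product of their laws. It is at most the coefficient of absolute regularity, and it vanishes when the mutual information is finite. We use two conditions.

**(M0)** There is $\eta\in(0,1)$ with the following property. For every unit vector $e$ and every $\epsilon>0$, there are $r>0$ and random constants $f,f'$ such that
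$$\mathfrak s\big((X-f)|_{B(0,r)},\,(X-f')|_{B(e,\eta)}\big)<\epsilon.\tag{2}$$

**(M1)** The same holds when $f,f'$ are allowed to be random $C^1$ functions on the two balls.

By scaling, each of the following implies (M0).

- For some $R>2$ and all $e$, the increments on $B(0,1)$ and on $B(Re,1)$ have finite mutual information.
- For all $e$, the coefficient of absolute regularity between the increments on $B(0,1)$ and on $B(Re,R/2)$ tends to zero as $R\to\infty$, at any rate.

Condition (M1) holds if, on each ball, $X$ is the sum of a $C^1$ function and a measurable function of an independently scattered noise restricted to the doubled ball. Indeed, (2) then vanishes for $r=\eta=1/5$.

## 3. FRACTAL DIMENSIONS AND THEIR ESTIMATION

### 3.1 A general formula

Put $\gamma_*=\min(d,N/\beta)$.

**Theorem 3.1.** *Let $X$ be $\beta$-sssi. There is a random variable $\gamma\in[0,\gamma_*]$, a.s. invariant under each $\theta_t$ and $S_c$, such that the following holds almost surely. For a.e. $t$ and every $R$,*
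$$\big|\{s\in B(t,r):|X(s)-X(t)|\le\epsilon\}\big|=r^{N-\beta\gamma}\epsilon^{\gamma+o(1)}\tag{3}$$
*as $\epsilon\to0$, uniformly for $\epsilon^{1/\beta}\le r\le R$. For every dyadic cube $K$, the occupation measure, the graph measure and $\nu_K$-a.e. level measure have exact dimensions*
$$\gamma,\qquad N+(1-\beta)\gamma,\qquad N-\beta\gamma.$$

The proof is in Appendix A.

### 3.2 Weakly dependent fields

**Theorem 3.2.** *Let $X$ be $\beta$-sssi and nondegenerate.*

*(a) Under (M0), $\gamma=\gamma_*$ a.s. If moreover $\beta d<N$, then $X$ has local times a.s.*

*(b) If $d=1$, then $\gamma=1$ a.s. under the weaker condition (M1).*

The central step needs no dependence assumption.

**Theorem 3.3.** *Let $X$ be $\beta$-sssi and nondegenerate. Let $\lambda$ be a fixed finite measure on $\mathbb R^d$, singular to Lebesgue measure. Then, almost surely, every translate of $\lambda$ is singular to every $\nu_A$.*

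The translation may depend on the path. Appendix B proves Theorems 3.3 and 3.2(a), and Appendix C proves Theorem 3.2(b).

**Corollary 3.4.** *Assume the hypotheses of Theorem 3.2(a) or (b), and that $E\sup_{|t|\le1}|X(t)|^d<\infty$. Almost surely, for every dyadic cube $K$,*
$$\dim_HG_X(K)=\dim_BG_X(K)=\min\{N+(1-\beta)d,\;N/\beta\},$$
$$\dim_HX(K)=\dim_BX(K)=\min\{d,\;N/\beta\}.$$
*If $\beta d<N$, then also $\dim_HX^{-1}(0)=N-\beta d$ a.s.*

### 3.3 Consistent estimation

Let $d=1$, $I_0=[0,1)^N$ and $n=2^J$. We observe
$$y(l/n)=X(l/n)+\varepsilon(l/n),\qquad l\in\{0,\dots,n-1\}^N.$$
For each $n$, the errors are centred and uncorrelated, with variances at most $\sigma^2$.

Average the data over the dyadic cubes of generation $\lfloor J/4\rfloor$. Soft-threshold the $L^2$-normalised Haar coefficients of this step function at any level between $0$ and $CJ^{1/2}n^{-N/2}$. This range includes the universal threshold. Call the result $\hat x$.

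Choose integers $j=j_n\to\infty$ with $j=o(J)$. For each dyadic cube $D\subset\mathbb R^{N+1}$ of generation $j$, put $\hat p_D=|\{t\in I_0:(t,\hat x(t))\in D\}|$. Define
$$\hat D_0=\frac1j\log\sum_Q\big(1+2^j\operatorname{osc}(\hat x;Q)\big),\qquad \hat D_1=-\frac1j\sum_D\hat p_D\log\hat p_D,$$
where $Q$ runs over the dyadic cubes of generation $j$ in $I_0$.

**Theorem 3.5.** *Let $X$ be real, $\beta$-sssi and nondegenerate, with $E\sup_{|t|\le1}|X(t)|<\infty$. Almost surely,*
$$\lim\hat D_1=N+(1-\beta)\gamma\le\dim_HG_X(I_0)\le\dim_BG_X(I_0)=N+1-\beta=\lim\hat D_0.$$
*Under (M1), both statistics converge a.s. to the Hausdorff dimension.*

Corollary 3.4 and Theorem 3.5 are proved in Appendix D.

## 4. EXAMPLES

### 4.1 Fields covered by the results

Let $\psi\not\equiv0$ be a $C^1$ function supported in $B(0,1)$. Let $(u,r)$ run over a Poisson process on $\mathbb R^N\times(0,\infty)$ with intensity $ar^{-N-1}du\,dr$, and put
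$$X(t)=\sum r^\beta\{\psi((t-u)/r)-\psi(-u/r)\}.$$
Related pulse sums are studied in [3].

On a fixed ball, the suprema of the gradients of the pulses with $r>r_0>0$ have a sum with finite mean. Among pulses with $2^{-j-1}<r\le2^{-j}$, $j\ge0$, the largest number covering one point of the ball has mean $O(j+1)$. Thus $X$ is continuous and $\beta$-sssi, with integrable local supremum. For a unit vector $e$, the variable $X(e)$ has an infinite Lévy measure and hence no atoms, so $X$ is nondegenerate. Pulses centred outside the doubled ball contribute a $C^1$ function, which gives (M1). Both dimensions of the graph therefore equal $N+1-\beta$, for every $a>0$.

The bound (1) fails for small $a$. With probability at least $\epsilon^{Ca}$, no pulse with $\epsilon^{1/\beta}\le r\le\epsilon^{-1/(1-\beta)}$ covers $0$ or $e$. The other pulses are independent of this event, and their contribution to $X(e)$ has mean absolute value at most $Ca\epsilon$. Hence $P(|X(e)|\le\epsilon)\ge\epsilon^{Ca}/2$ for small $a$.

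Fractional Brownian motion satisfies the finite information condition, by Norros and Saksman [20]. So does any process whose increments on each interval are functions of the increments of a fractional Brownian motion on that interval. This includes the Hermite processes, which are integrated Wick powers of fractional noise. Theorem 3.2 gives their local times without a density estimate.

### 4.2 Discrete self-similarity is not enough

Let $N=d=1$. Let $\psi(t)$ be the Cantor function evaluated at $(1-|t|)_+$. Take independent copies $\zeta_j$, $j\in\mathbb Z$, of $\sum_u\psi(\cdot-u)$, where $u$ runs over a Poisson process of rate $a$. Put
$$X(t)=\sum_{j\in\mathbb Z}2^{-j\beta}\{\zeta_j(2^jt)-\zeta_j(0)\}.$$
Let $\kappa=1-\log_32$. When $2^jr\le1$, the expected number of pulses of level $j$ that are nonconstant on $[-r,r]$ is $O((2^jr)^\kappa)$. So only finitely many negative levels contribute on a bounded interval, and the positive levels converge uniformly as before.

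The process is continuous and nondegenerate, has stationary increments, and is invariant in law under $S$. The expected number of pulses that are nonconstant on both $[-r,r]$ and $[1/2,3/2]$ is $O(r^\kappa)$. Together with the symmetric estimate, this gives (M0).

The variable $\zeta_0(0)$ is discrete, and its entropy $h$ tends to zero with $a$. By the Shannon–McMillan theorem, for each $k$ the law of $\sum_{j\ge-k}2^{-j\beta}\zeta_j(0)$ is carried by a set of Hausdorff dimension at most $h/\beta$. By Fubini's theorem, $\nu_{[0,1]}$ is a.s. carried by a translate of one of these sets. For small $a$, its dimension is less than one and there are no local times.

### 4.3 Weak dependence cannot be dropped

Let $f$ be the continuous self-affine function on $[0,1]$ that passes through the heights $0,\frac13,\frac23,\frac13,\frac23,1$ at the times $k/5$. Each of its five pieces is a scaled copy of $f$, with time reversed in the middle one. Put $\beta=\log_53$. The reversal only permutes grid columns at each generation, so McMullen's calculation [18] gives the Hausdorff dimension $\log_3(2+3^\beta)$ for the graph.

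Extend $f$ by $f(t+1)=f(t)+1$. Take $U$ and $V$ independent and uniform on $[0,1]$ and $[0,L]$. The path $S_{e^{-V}}\theta_Uf$ has stationary increments. It is a concatenation of copies of $f$ and its reversal, all of a common length in $[1,5]$, and such paths form a compact subset of $\Omega$. Any weak limit as $L\to\infty$ is therefore a $\beta$-sssi process made of these copies.

Here $\gamma$ is the entropy of $(\frac15,\frac35,\frac15)$ divided by $\log3$, and
$$1+(1-\beta)\gamma\approx1.275,\qquad\dim_H\approx1.288,\qquad\dim_B=2-\beta\approx1.317.$$
Both inequalities in Theorem 3.5 can thus be strict.

## 5. DISCUSSION

Consider a nondegenerate real sssi surface with integrable local supremum. Its box dimension always carries the same information as its index. Its Hausdorff dimension can be smaller only if distant regions remain singularly dependent after smooth trends are removed. A positive limit of $\hat D_0-\hat D_1$ reveals such dependence from one noisy image.

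The results require exact self-similarity and give no rate of convergence. Theorem 3.2(b) is restricted to real fields and does not assert the existence of local times. When $\gamma<1$, the Hausdorff dimension is only bracketed. We do not know whether absolute regularity can be replaced by strong mixing.

## APPENDIX A. PROOF OF THEOREM 3.1

Let $w$ be continuous, radial and nonincreasing, with $1_{B(0,1)}\le w\le1_{B(0,2)}$. Put
$$m(r,\epsilon)=\int w(s/r)1\{|X(s)|\le\epsilon\}\,ds>0,\qquad\varphi_j=\log\frac{m(1,2^{-j\beta})}{m(1/2,2^{-j\beta})}\ge0.$$
Since $m(r,\epsilon)\circ S_c=c^{-N}m(cr,c^\beta\epsilon)$, we have for $l\le n$
$$\log m(2^{-l},2^{-n\beta})=\log m(2^{-n},2^{-n\beta})+\sum_{k=l}^{n-1}\varphi_{n-k}\circ S^k.\tag{4}$$
The function $F=-\log m(1,1)$ satisfies $F\circ S-F\ge-N$. By Lemma 2.1, the first term on the right is $-nN+o(n)$.

*Convergence of $\varphi_j$.* Fix a path and a cube $K$. Apply Besicovitch's differentiation theorem [17, Chapter 2] to a countable dense family of continuous functions. It shows that, for $\nu_K$-a.e. $y$, normalised Lebesgue measure on $K\cap X^{-1}B(y,\epsilon)$ converges weakly to $\mu_y^K$. Also, a.e. $t\in K$ lies in the support of $\mu^K_{X(t)}$. Hence, for a.e. $t$ and all $k$ with $B(t,2^{1-k})\subset K$,
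$$\lim_j\varphi_j(S^k\theta_tX)=\log\frac{\int w(2^k(s-t))\,\mu^K_{X(t)}(ds)}{\int w(2^{k+1}(s-t))\,\mu^K_{X(t)}(ds)}.\tag{5}$$
Taking large cubes and using transfer, we see that $\varphi=\lim\varphi_j$ exists a.s.

*Domination.* Let $A=B(0,1/4)$ and $A'=B(0,3)$. For $t\in A$,
$$\sup_j2^{\varphi_j(\theta_tX)}\le\sup_\epsilon\frac{\nu_{A'}(B(X(t),\epsilon))}{\nu_A(B(X(t),\epsilon))}.$$
By the weak type maximal inequality [17, Theorem 2.19], the right side exceeds $u$ on a subset of $A$ of measure at most $C_d|A'|/u$. Taking expectations shows that $\sup_j\varphi_j$ is integrable.

*The limit.* Maker's ergodic theorem [16] states that $n^{-1}\sum_{k=0}^{n-1}\psi_{n-k}\circ S^k\to0$ a.s. whenever $\psi_j\to0$ a.s. and $\sup_j|\psi_j|$ is integrable. Apply it to $\psi_j=|\varphi_j-\varphi|$. Define $\gamma$ by writing the limit of the Birkhoff averages of $\varphi$ as $N-\beta\gamma$. Then (4) gives
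$$\log m(2^{-l},2^{-n\beta})=-l(N-\beta\gamma)-n\beta\gamma+o(n),\tag{6}$$
uniformly for $-l_0\le l\le n$, for any fixed $l_0$.

Thus $\gamma=\lim_{\epsilon\to0}\log m(r,\epsilon)/\log\epsilon$ for every fixed $r$. It follows that $\gamma\ge0$ and that $\gamma$ is invariant under every $S_c$. Since $\varphi\ge0$, we also have $\gamma\le N/\beta$.

Invariance under $\theta_t$ follows by Mautner's argument. The relation $\theta_tS^n=S^n\theta_{2^{-n}t}$ gives
$$E|\gamma\circ\theta_t-\gamma|=E|\gamma\circ\theta_{2^{-n}t}-\gamma|.$$
The right side tends to zero, as one sees by approximating $\gamma$ in $L^1$ by bounded continuous functions.

Now (6), monotonicity and transfer give (3). Fixed $r$ in (3) gives the dimension of $\nu_K$, which forces $\gamma\le d$. The choice $r=\epsilon$ gives the dimension of the graph measure. Summing (5) over $k$ gives the dimension of the level measures. ∎

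We record an entropy version of (3). For a random vector $\xi$, let $\xi_i$ be the dyadic cube of generation $i$ containing it, and let $H$ denote Shannon entropy. For almost every path, with $T$ uniform on a dyadic cube $K$ and $Y=X(T)$,
$$H(T_l,Y_i)=l(N-\beta\gamma)+i\gamma+o(i),\qquad\text{uniformly for }0\le l\le i/\beta.\tag{7}$$

To see this, let $q$ be the probability of the cell $T_l\times Y_i$, and $q^*$ that of its union with its neighbours. By (3), $q$ is at most, and $q^*$ is at least, $2^{-l(N-\beta\gamma)-i\gamma+o(i)}$. With respect to $T$, the event $q\le uq^*$ has probability at most $3^{N+d}u$, and the event $q\le u$ has probability at most $2^{Ci}u$. The first bound gives convergence in probability and the second gives uniform integrability, which proves (7).

The same argument shows that, for $\nu_K$-a.e. $y$, the entropy of $\mu_y^K$ at generation $p$ is $p(N-\beta\gamma)+o(p)$.

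## APPENDIX B. PROOFS OF THEOREMS 3.3 AND 3.2(a)

### B.1 Measures that overlap many dilates of one measure

Let $\mathcal G$ be the group of maps $y\mapsto cy+b$ of $\mathbb R^d$, where $c>0$ is called the *ratio*. Put $\tau_v(y)=y+v$ and $h_{z,c}(y)=z+c(y-z)$.

For a finite nonzero measure $\rho$, let $g\rho$ be its image under $g$. Put $|g|_\rho=\|g\rho-\rho\|$, in total variation norm. Then $|g^{-1}|_\rho=|g|_\rho$ and $|gg'|_\rho\le|g|_\rho+|g'|_\rho$. Define
$$V(\rho)=\{v:\lim_{s\to0}|\tau_{sv}|_\rho=0\},\qquad Z(\rho)=\{z:\lim_{c\to1}|h_{z,c}|_\rho=0\}.$$
These sets satisfy $V(g\rho)=V(\rho)$ and $Z(g\rho)=gZ(\rho)$. They have four further properties.

**(P1)** $V(\rho)$ is a linear subspace, and $|\tau_v|_\rho\to0$ as $v\to0$ within it. Both facts follow from subadditivity. If $V(\rho)=\mathbb R^d$, then $\rho$ is a norm limit of its mollifications, and so is absolutely continuous. This is Plessner's criterion.

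**(P2)** $Z(\rho)$ is empty or a coset of $V(\rho)$, because $h_{z+v,c}=\tau_{(1-c)v}h_{z,c}$.

**(P3)** If $\rho'\ll\rho$, then $V(\rho')\supset V(\rho)$ and $Z(\rho')\supset Z(\rho)$. This is immediate for a continuous compactly supported density, and such densities are dense in $L^1(\rho)$.

**(P4)** If $|\tau_{sv}|_\rho\le\|\rho\|$ for $0\le s\le s_0$, then $v\in V(\rho')$ for some nonzero $\rho'\le\rho$. Indeed, $\bar\rho=s_0^{-1}\int_0^{s_0}\tau_{sv}\rho\,ds$ satisfies $v\in V(\bar\rho)$ and $\|\bar\rho-\rho\|<2\|\rho\|$. Take $\rho'=\rho\wedge\bar\rho$.

Call $\lambda$ *homogeneous* if $V(\rho)=V(\lambda)$ and $Z(\rho)=Z(\lambda)$ for every nonzero $\rho\ll\lambda$. For any $\lambda\neq0$, a nonzero $\rho\ll\lambda$ that maximises $\dim V(\rho)+1\{Z(\rho)\ne\emptyset\}$ is homogeneous, by (P2) and (P3). It is equivalent to a restriction of $\lambda$. By exhaustion, every finite measure is a countable sum of homogeneous measures.

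**Lemma B.1.** *Let $\lambda$ be homogeneous and $\nu$ finite. Suppose the ratios of the maps $g\in\mathcal G$ with $g\nu\not\perp\lambda$ form a set that is not Lebesgue null. Then $Z(\lambda)\ne\emptyset$.*

*Proof.* For each such ratio $c$, choose a corresponding map $g_c$. Put $\rho_c=\lambda\wedge g_c\nu\ne0$ and $\kappa_c=g_c^{-1}\rho_c\le\nu$. The pairs $(\rho_c,\kappa_c)$ lie in the separable space $L^1(\lambda)\times L^1(\nu)$. By the Lindelöf property there is $c_0$ such that, for every $\epsilon>0$, the set
$$\{c:\|\rho_c-\rho_{c_0}\|+\|\kappa_c-\kappa_{c_0}\|\le\epsilon\}$$
is not null. Put $\rho=\rho_{c_0}$. For $c$ in this set, $|g_cg_{c_0}^{-1}|_\rho=\|g_c\kappa_{c_0}-\rho\|\le\epsilon$.

The set $\{g:|g|_\rho\le\epsilon\}$ is closed, by lower semicontinuity of the norm. Its ratios therefore form a $\sigma$-compact set of positive measure. By Steinhaus's theorem, the ratios of $\{g:|g|_\rho\le2\epsilon\}$ contain a neighbourhood of $1$. We can thus choose $k_c\in\mathcal G$ of ratio $c$ with $|k_c|_\rho\to0$ as $c\to1$.

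We claim that
$$|\tau_v|_\rho\le\|\rho\|/3\quad\Longrightarrow\quad v\in V(\rho).\tag{8}$$
Indeed, $k_c\tau_vk_c^{-1}\tau_v^{-1}=\tau_{(c-1)v}$, so $|\tau_{(c-1)v}|_\rho\le\|\rho\|$ for $c$ near $1$. Now (P4) and homogeneity give (8).

Fix $c_1\ne1$ with $|k_{c_1}|_\rho\le\|\rho\|/12$, and let $z$ be the fixed point of $k_{c_1}$. Write $k_c=\tau_{v_c}h_{z,c}$. Then
$$k_{c_1}k_ck_{c_1}^{-1}k_c^{-1}=\tau_{(c_1-1)v_c},$$
so (8) gives $v_c\in V(\rho)$ for $c$ near $1$.

Both $h_{z,c}\rho$ and $\tau_{v_c}h_{z,c}\rho$ converge weakly to the finite nonzero measure $\rho$ as $c\to1$. Hence $v_c\to0$. By (P1), $|h_{z,c}|_\rho\le|\tau_{v_c}|_\rho+|k_c|_\rho\to0$. Thus $z\in Z(\rho)=Z(\lambda)$. ∎

### B.2 Proof of Theorem 3.3

We may assume that $\lambda$ is homogeneous. Let $\nu$ be the image of $e^{-|t|}dt$ under $X$. Let $\mathcal E_c$ be the event that $g\nu\not\perp\lambda$ for some $g$ of ratio $c$. This event is jointly Borel in the path and $c$, because $\|g\nu-\lambda\|$ is lower semicontinuous and the translations form a $\sigma$-compact set.

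Replacing $X$ by $S_aX$ dilates the measure class of $\nu$ by $a^{-\beta}$. Hence $P(\mathcal E_c)$ does not depend on $c$. Suppose it is positive. By Fubini's theorem and Lemma B.1, $Z(\lambda)\ne\emptyset$. After translating $\lambda$ we have $Z(\lambda)=V(\lambda)=:V$. Since $\lambda$ is singular, $V\ne\mathbb R^d$.

The map $g\mapsto g\lambda$ is norm continuous on the subgroup $\mathcal G_V=\{g:gV=V\}$. Take a dense sequence $(g_i)$ in $\mathcal G_V$, and put
$$\lambda_0=\sum_i2^{-i}g_i\lambda,\qquad\lambda_w=\tau_w\lambda_0\quad(w\in V^\perp).$$
A set is $\lambda_0$-null exactly when it is $g\lambda$-null for all $g\in\mathcal G_V$. So every translate of $\lambda$ is absolutely continuous with respect to some $\lambda_w$. Moreover, $g\lambda_w$ is equivalent to $\lambda_{w'}$ whenever $g(w+V)=w'+V$. Each $\tau_wg_i\lambda$ is homogeneous with $Z=w+V$, so the measures $\lambda_w$ are mutually singular.

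Let $[\nu_A]_w$ be the part of $\nu_A$ that is absolutely continuous with respect to $\lambda_w$. For Borel $L\subset(0,\infty)$, put
$$M_X(A,L)=\sum_{w\in V^\perp}[\nu_A]_w\big(\{y:\operatorname{dist}(y,w+V)\in L\}\big).$$
By mutual singularity, the sum is at most $|A|$ and has countably many nonzero terms. It is measurable, because Lebesgue decomposition is a Borel operation [4] and the Lusin–Novikov theorem [12, Theorem 18.10] applies. It is countably additive in each argument, and
$$M_{\theta_tX}(A,L)=M_X(A+t,L),\qquad M_{S_cX}(A,L)=c^{-N}M_X(cA,c^\beta L).$$

The first identity gives $EM_X(A,L)=|A|\pi(L)$ for a finite measure $\pi$ on $(0,\infty)$. The second shows that $\pi$ is invariant under dilations. Hence $\pi=0$.

Almost surely, then, each $[\nu_A]_w$ is carried by $w+V$. Lemma 2.2, applied to a nonzero form vanishing on $V$, shows that all these measures vanish. Thus $P(\mathcal E_1)=0$, a contradiction. ∎

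### B.3 Proof of Theorem 3.2(a)

Consider pairs $(u,u')$ of continuous functions on $B(0,r)$ and $B(e,\eta)$. Let $\mathcal O$ consist of the pairs for which the occupation measure of $u$ is not singular to some translate of the singular part of the occupation measure of $u'$. This set is analytic, hence universally measurable. It is unchanged when constants are added to $u$ or $u'$.

By Theorem 3.3 and Fubini's theorem, $\mathcal O$ is null for the product of the two laws in (2). Hence $P(\nu_{B(0,r)}\not\perp\nu^s_{B(e,\eta)})<\epsilon$. Since $\epsilon$ is arbitrary, invariance gives, for all $t\ne z$,
$$P\big(\nu_{B(t,r)}\not\perp\nu^s_{B(z,\eta|t-z|)}\text{ for every }r>0\big)=0.\tag{9}$$

For a ball $U=B(z,\varrho)$ with rational data, put $F_U=\{t:\eta|t-z|>\varrho\}$. By (9), almost surely a.e. point of $F_U$ has a neighbourhood whose occupation measure is singular to $\nu_U^s$. Countably many of these neighbourhoods cover almost all of $F_U$. Thus $\nu_{F_U\cap K}\perp\nu^s_U$ for every dyadic cube $K$.

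For $A\subset K$ we have $\nu_A(dy)=\mu_y^K(A)\,\nu_K(dy)$. Therefore, for $\nu_K^s$-a.e. $y$,
$$\mu_y^K(U)\,\mu_y^K(F_U)=0\qquad\text{for all rational balls }U.$$
This forces $\mu_y^K$ to be a point mass.

If $\nu_K^s\ne0$, Theorem 3.1 now gives $N-\beta\gamma=0$. If $\nu_K^s=0$, then $\gamma=d$. Since $\gamma\le\gamma_*$, we obtain $\gamma=\gamma_*$ in both cases. The first case is impossible when $\beta d<N$. ∎

## APPENDIX C. PROOF OF THEOREM 3.2(b)

We first show that a path with $\gamma<1$ determines its own smooth part.

**Lemma C.1.** *Let $d=1$. There is a Borel set $\Omega_0$ of probability one with the following property. If $x,x'\in\Omega_0$, $\gamma(x)<1$, and $x'-x$ is $C^1$ on a ball, then $x'-x$ is constant on that ball.*

We use the following consequence of [11, Theorem 2.7].

*Inverse theorem.* Given $\epsilon>0$ and $p\in\mathbb N$, there is $\delta>0$ such that the following holds for all large $k$. Let $A,B$ be independent variables in $[0,1]$ with $H((A+B)_k)<H(A_k)+\delta k$. Then all but at most $\epsilon k$ of the indices $1\le l\le k$ satisfy
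$$H(A_{l+p}\mid A_l)\ge(1-2\epsilon)p\quad\text{or}\quad H(B_{l+p}\mid B_l)\le2\epsilon p.\tag{10}$$

Let $b$ be the number of indices satisfying the second inequality. For all independent $A,B$ in $[0,1]$, it follows that
$$H((A+B)_k)-H(A_k)\ge\delta\{(1-3\epsilon)k-p-b-H(A_k)\}-1.\tag{11}$$
Indeed, the left side is always at least $-1$, and the bracket is at most $k$. If the left side is less than $\delta k$, the bracket is nonpositive, by (10) and the bound $\sum_{l\le k-p}H(A_{l+p}\mid A_l)\le pH(A_k)$.

*Proof of Lemma C.1. Step 1: choice of $\Omega_0$.* Let $T$ be uniform on a dyadic cube $K$ of generation $l_0$, and put $Y=X(T)$. For $l\ge l_0$, let $h_{l,p}$ be the entropy of the conditional law of $T_{l+p}$ given the values of $T_l$ and $Y$. Put
$$e_{l,p}=|h_{l,p}/p-(N-\beta\gamma)|,$$
and let $\Delta_{l,p}$ be its mean over $T$.

By invariance, $E\Delta_{l,p}$ does not depend on $l$. It tends to zero as $p\to\infty$, by the last sentence of Appendix A and bounded convergence. Two applications of Fatou's lemma give
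$$\liminf_{p\to\infty}\ \liminf_{n\to\infty}\ \frac1n\sum_{l=l_0}^n\Delta_{l,p}=0\quad\text{a.s.}\tag{12}$$
Choose $\Omega_0$ so that Theorem 3.1, (7) and (12) hold on it for all dyadic cubes.

Now take $x,x'$ as in the lemma, and suppose that $f=x'-x$ is not constant. Choose a dyadic cube $K$ inside the ball on which one partial derivative of $f$ is bounded away from zero. The two graph measures over $K$ differ by a bi-Lipschitz shear, so $\gamma(x')=\gamma(x)=:\gamma$. Put $Y=x(T)$ and $W=x'(T)=Y+f(T)$. Below, constants $C$ depend only on $f$, $K$ and $N$.

*Step 2: entropy in a typical cell.* Fix $k$, let $n\to\infty$, and put $m=\lceil\beta n\rceil$. Write $\langle\cdot\rangle$ for the average over $m\le i\le n-k$ and over the cell $D=(T_i,Y_i)$, weighted by its probability.

The entropy $H(Y_{i+k}\mid T_i,Y_i)$ lies between $H(Y_{i+k}\mid T_n,Y_i)$ and $H(Y_{i+k}\mid Y_i)$. Also, $H(W_{i+k}\mid T_i,Y_i)\le H(W_{i+k}\mid W_i)+C$. Telescoping and (7), for $x$ and for $x'$, give
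$$\langle H(Y_{i+k}\mid D)\rangle\to k\gamma,\qquad\limsup\,\langle H(W_{i+k}\mid D)\rangle\le k\gamma+C.\tag{13}$$
The chain rule for mutual information and (7) give
$$\sum_{i=m}^{n-k}I(T_{i+k};Y_{i+k}\mid T_i,Y_i)\le k\,I(T_n;Y_n\mid T_m,Y_m)=o(n).\tag{14}$$

Given $D$, let $A$ and $B$ be independent, with the conditional laws of $2^{i-a}Y$ and $2^{i-a}f(T)$ translated into $[0,1]$. Here $a$ is a fixed integer depending on $f$. The translation and the shift by $a$ change dyadic entropies by at most $C$.

By (14) and Pinsker's inequality, the conditional law of $(T_{i+k},Y_{i+k})$ is, on average, within $o(1)$ in total variation of the product of its marginals. This pair takes at most $2^{k(N+1)}$ values, and it determines $W_{i+k}$ up to $C$ possibilities. So (13) yields
$$\limsup\,\langle H(A_k)\rangle\le k\gamma+C,\qquad\limsup\,\langle H((A+B)_k)-H(A_k)\rangle\le C.\tag{15}$$

*Step 3: $B$ is spread out at most scales.* Consider a cube of generation $i+l$ in $K$. The preimage under $f$ of an interval of length $C2^{-i-l-p}$ meets at most $C2^{(N-1)p}$ of its subcubes of generation $i+l+p$. Conditioning reduces entropy. Hence, for each fixed $D$,
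$$H(B_{l+p}\mid B_l)\ge E(h_{i+l,p}\mid D)-(N-1)p-C\ge(1-\beta)p-p\,E(e_{i+l,p}\mid D)-C.\tag{16}$$

Fix $0<\epsilon<\min\{(1-\gamma)/5,(1-\beta)/6\}$. By (12), choose $p\ge C/\epsilon$ for which the inner lower limit in (12) is less than $\epsilon(1-\beta)^2/2$. By (16), an index counted by $b$ satisfies $E(e_{i+l,p}\mid D)\ge(1-\beta)/2$. Markov's inequality then gives $\langle b\rangle\le\epsilon k$ along a subsequence of $n$.

Averaging (11) along this subsequence and using (15), we obtain
$$C\ge\delta\{(1-4\epsilon-\gamma)k-p-C\}-1.$$
Here $C$, $p$ and $\delta$ do not depend on $k$, so this is false for large $k$. ∎

*Proof of Theorem 3.2(b).* Let $\mathcal O$ now consist of the pairs $(u,u')$ for which there exist $x,x'\in\Omega_0\cap\{\gamma<1\}$ with the following properties:

- $x-u$ is $C^1$ on $B(0,r)$, and $x'-u'$ is $C^1$ on $B(e,\eta)$;
- the occupation measure of $x$ on $B(0,r)$ is not singular to some translate of that of $x'$ on $B(e,\eta)$.

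This set is analytic. Fix $u'$ for which an admissible $x'$ exists. By Lemma C.1, $x'$ is unique on its ball up to a constant. Its occupation measure is singular, because its dimension is less than one.

If $u=X-f$ and $X\in\Omega_0$, the lemma also shows that any admissible $x$ equals $X$ on $B(0,r)$, up to a constant. By Theorem 3.3, $\mathcal O$ is therefore null for the product of the laws in (2). It follows that
$$P\big(\gamma<1,\ \nu_{B(0,r)}\not\perp\nu_{B(e,\eta)}\big)<\epsilon.$$

Thus (9) holds after intersecting with the invariant event $\{\gamma<1\}$. On this event $\nu_K$ is singular, and the argument following (9) gives $\gamma=N/\beta>1$ a.s. So the event is null. ∎

## APPENDIX D. PROOFS OF COROLLARY 3.4 AND THEOREM 3.5

*Proof of Corollary 3.4.* Let $\mathcal C_j$ be the number of dyadic cubes of generation $j$ that meet $G_X(K)$. For $l\ge j$, summing over the cubes $Q\subset K$ of generation $l$ gives
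$$E\mathcal C_j\le C\sum_QE\big(1+2^j\operatorname{osc}(X;Q)\big)^d\le C2^{lN}(1+2^{j-l\beta})^d.$$
Take $l=j$ and $l=\lceil j/\beta\rceil$. Markov's inequality and the Borel–Cantelli lemma give the upper bounds on the box dimensions of the graph and the range. Theorems 3.1 and 3.2 give the matching lower bounds on the Hausdorff dimensions.

Let $\beta d<N$, so that $\gamma=d$. For large $j$, at most $2^{j(d-\epsilon/2)}$ cubes of $\mathbb R^d$ are the projection of more than $2^{j(N-\beta d+\epsilon)}$ cubes counted by $\mathcal C_j$. The points lying in infinitely many such cubes form a set of dimension less than $d$. This set is null for every occupation measure.

Hence the level set through a.e. $t$ has dimension at most $N-\beta d$. The level measures give the reverse inequality, and transfer gives the statement at $t=0$. ∎

*Proof of Theorem 3.5.* Put $\operatorname{Osc}(x;j)=\sum_Q\operatorname{osc}(x;Q)$, summed over the cubes of generation $j$ in $I_0$. As above, $\operatorname{Osc}(X;j)\le2^{j(N-\beta+o(1))}$ a.s.

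Chebyshev's inequality and the Borel–Cantelli lemma show that eventually all block averages of the errors are at most $2^{-J/8}$ in absolute value. Thresholding changes the estimate by $O(2^{-J/8})$, uniformly. The noiseless average on a block lies between the extreme values of $X$ on it. Hence, for some $c>0$ and all large $n$,
$$\operatorname{osc}(\hat x;Q)\le\operatorname{osc}(X;Q)+C2^{-J/8},\qquad\|\hat x-X\|_{L^1(I_0)}\le2^{-cJ}.\tag{17}$$
Since $j=o(J)$, this gives $\limsup\hat D_0\le N+1-\beta$.

Let $a(t,r)=\iint_{B(t,r)^2}|X(s)-X(s')|\,ds\,ds'$. By Lemma 2.2, $F=-\log a(0,1)$ is a.s. finite. Lemma 2.1 and transfer give $a(t,r)=r^{2N+\beta+o(1)}$ for a.e. $t$.

The points $t\in I_0$ for which $B(t,2^{-j-2})$ lies in a single cube $Q$ have measure $2^{-N}$. So for large $j$, at least $2^{jN-N-1}$ cubes satisfy
$$2^{-j(\beta+\epsilon)}\le\frac1{|Q|^2}\iint_{Q^2}|X(s)-X(s')|\,ds\,ds'\le\operatorname{osc}(\hat x;Q)+\frac2{|Q|}\int_Q|\hat x-X|.$$
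Summing and using (17) gives $\liminf\hat D_0\ge N+1-\beta$. The same bounds hold with $X$ in place of $\hat x$. The box count of a continuous graph is comparable to $2^{jN}+2^j\operatorname{Osc}(X;j)$, so $\dim_BG_X(I_0)=N+1-\beta$.

Finally, let $T$ be uniform on $I_0$. The cubes of generation $j$ containing $(T,X(T))$ and $(T,\hat x(T))$ are equal or vertically adjacent, except with probability at most $2^{j-cJ}$. Each takes $O(2^{j(N+1)})$ values. Their entropies therefore differ by $O(1)$, and (7) with $l=i=j$ gives the limit of $\hat D_1$. The remaining assertions follow from Theorems 3.1 and 3.2(b). ∎
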